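# Sample, Sieve, and Count: The Communication Cost of Set Intersection Cardinality Estimation with Two Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alice and Bob hold sets of at most $a$ and $b\ge a$ elements, and want to decide whether the intersection has at most $t$ or at least $t+\Delta$ elements. Their transcript must be differentially private, with budget $\epsilon_A$ for Alice and $\epsilon_B$ for Bob. We prove an explicit communication lower bound for protocols with any number of rounds. It holds for $t\le a/2$, $800\sqrt{t+1}\le\Delta\le a/48$, a large universe and small $\delta$. For a stated range of gaps $\Delta$, and for all budgets outside the region $\epsilon_B<1<\epsilon_A$, we match it up to an absolute constant. With bounded budgets the lower bound is $\Omega(ab/\Delta^2)$ even at $t=0$. So neither MinHash nor interaction can save more than a logarithmic factor over the Split, Count, and Share protocol when that protocol adds at most $b$ dummy elements. With large budgets interaction helps: we give parameters for which two messages need $\Theta(n\log n)$ bits and one message needs $\Omega(n^2\log n)$.

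## 1 INTRODUCTION

Suppose that a small firm wants to know how many of its customers also use a large service. In the Split, Count, and Share protocol of Purcell et al. [2023], the service sends $r$ noisy counters and the firm sends nothing. For large sets, of sizes $a$ and $b$, the standard error is about $\sqrt{ab/r}$, even if the sets are disjoint. Without privacy, sampling does much better on small overlaps. Purcell et al. ask whether other private protocols, perhaps built on MinHash, could improve on theirs.

We answer this question in a model where both parties may speak and each has a privacy budget. Alice holds $A\subseteq S$ and Bob holds $B\subseteq S$, with $|A|\le a$, $|B|\le b$ and $a\le b$. Fix an integer $0\le t\le a/2$ and a gap $\Delta>0$. In the *overlap problem*, one designated party must distinguish $|A\cap B|\le t$ from $|A\cap B|\ge t+\Delta$ with probability at least $2/3$. Any estimator with error below $\Delta/2$ solves this problem. Appendix A defines the model precisely.

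For budgets $\epsilon_A,\epsilon_B\in[0,\infty]$, define the *effective overlaps*
$$\sigma_A=t+ae^{-\epsilon_B},\qquad \sigma_B=t+be^{-\epsilon_A},\qquad \sigma=\min(\sigma_A,\sigma_B).$$
We assume $\sigma>0$ and put
$$Q=\frac{\sigma a\log(2b/a)+\sigma_A\sigma_B\log(2a/\sigma)}{\Delta^2}.\tag{1}$$
Logarithms are natural. The constants $c$ and $C$, and those hidden in $\lesssim$, $O$, $\Omega$ and $\Theta$, are absolute. Note that $2a/\sigma\ge4/3$.

Our lower bound (Theorem 8) is that every private protocol sends $\Omega(Q)$ bits, provided that
$$800\sqrt{t+1}\le\Delta\le \frac a{48},\qquad |S|\ge11ab,\qquad \delta\le\frac{c}{\Delta\log(1+\Delta/(t+1))}.\tag{2}$$
Our upper bound (Theorem 4) is that $O(Q)$ bits suffice, with $\delta=0$, if $C\sqrt\sigma\le\Delta\le\sigma$ and one of the following holds:

- $\epsilon_B\ge1$;
- both budgets are at most $1$ and $\Delta\ge C\min(\sqrt a/\epsilon_B,\sqrt b/\epsilon_A)$.

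At $t=0$, the product $\sigma_A\sigma_B$ equals $ab\,e^{-\epsilon_A-\epsilon_B}$. When this term dominates (1), Alice can shrink the whole conversation by a factor $e^{\epsilon_A}$ by spending some of her own privacy. A sketch of Bob's set cannot exploit this.

## 2 RELATED WORK

### 2.1 DP ESTIMATION

McGregor et al. [2010] and Haitner et al. [2022] show that private two-party inner products of length $n$ have error about $\sqrt n$, whatever the communication. We study the cost of the accuracies that remain attainable. Known private summaries include versions of MinHash [Aumüller et al., 2020] and CountSketch [Pagh and Thorup, 2022]. Patel et al. [2025] build private membership filters by combining random deletions with false positives, and prove a space lower bound for them. Our filters use the same two ingredients.

Groce et al. [2019] and Toledo et al. [2016] trade differentially private leakage for efficiency, in set intersection and information retrieval respectively. Kacsmar et al. [2020] use homomorphic encryption to obtain communication linear in the smaller set. Our lower bound concerns information-theoretic privacy and does not apply to such protocols.

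### 2.2 ESTIMATION WITHOUT PRIVACY

Chakrabarti and Regev [2012] settle the gap problem for dense sets. Pagh et al. [2014] prove that $b$-bit minwise hashing is an optimal summary for two-set intersections. Pătraşcu [2011] treats exact disjointness for sets of unequal sizes. Alternately discarding elements with public randomness is an idea of Håstad and Wigderson [2007].

The closest work in method is that of Hadar et al. [2019] and Liu [2021]. The former bounds the communication needed to estimate a correlation, by a reduction to one coordinate that builds on Liu et al. [2017]. We reprove that reduction in Appendix B to check that it preserves privacy. Liu [2021] gives a successive-refinement protocol for sparse correlated bits, which is a non-private relative of our sieve. He derives optimal one-way and interactive rates when the two parties are equally sparse.

Our contributions are a one-coordinate inequality for unequal sparsities and unequal privacy budgets (Theorem 7), and a private protocol that attains the resulting bound. We know of no earlier bound of the form (1).

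## 3 SAMPLE, SIEVE, AND COUNT

Until Theorem 4, assume $\epsilon_B\ge1$ and $\sqrt{K\sigma}\le\Delta\le\sigma$, where $K$ is a large absolute constant. The *counter* is Alice if $\sigma_A\le\sigma_B$, and Bob otherwise. The other party has budget at least $1$, because $\sigma_B<\sigma_A$ forces $\epsilon_A>\epsilon_B$.

### 3.1 DESCRIPTION

The protocol proceeds in stages. Each stage $j$ has a sender and an integer *strength* $r_j$. Let
$$f=\min(\lfloor\epsilon_A\rfloor,\lceil\log(2b/\sigma)\rceil),\qquad g=\min(\lfloor\epsilon_B\rfloor,\lceil\log(2a/\sigma)\rceil),$$
$$\ell=\min(f,\lceil\log(2b/a)\rceil),\qquad d=\min(f-\ell,g).$$
The schedule is as follows, with stages of strength zero omitted.

1. Alice sends an opening stage of strength $\ell$.
2. For $i=1,\dots,d$, Bob and then Alice each send a stage of strength $1$.
3. There is one closing stage: Bob's with strength $g-d$, or Alice's with strength $f-\ell-d$. At most one of these numbers is nonzero.

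Alice's strengths sum to $f$ and Bob's sum to $g$. The party who is not the counter sends at least one stage.

Let $\gamma_j=1/(3i^2)$ in the $i$th pair, and $\gamma_j=1/3$ in the opening and closing stages. Then $\sum_j\gamma_j<2$. Put $\phi_j=e^{-r_j}$. Let $c_j$ be the sender's size bound ($a$ or $b$) times the product of $\phi_i$ over the other party's earlier stages. Finally, set
$$s=\frac{K\sigma}{\Delta^2},\qquad m_j=\left\lceil\frac{Ks(\sigma+c_j)}{\gamma_j^3\phi_j}\right\rceil,\qquad w_j=\phi_jm_j.$$
Our assumptions give $s\le1\le s\sigma$. The parties share independent uniformly random functions $H_j:S\to[m_j]$.

**Sample.** Public coins select each element of $S$ independently with probability $s$. Each party privately keeps each of its selected elements independently with probability $1/2$. Call the resulting sets $A'$ and $B'$. All elements start out *alive*.

**Sieve.** In stage $j$:

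1. The sender draws a dummy set $E_j\subseteq[m_j]$, including each cell independently with probability $\phi_j$.
2. The sender forms $T_j$ by adding to $E_j$ the values of $H_j$ on its own live kept elements.
3. If $|T_j|>(1+\gamma_j)w_j$, the sender announces an *overflow* and the protocol stops. Otherwise it sends $T_j$, and every $x$ with $H_j(x)\notin T_j$ dies.

**Count.** Let $V_0$ be the size of the counter's kept set, and let $V$ be the number of its elements still alive. Let $\rho$ be the product of $|T_j|/m_j$ over the other party's stages. The counter computes
$$\hat n=\frac4s\cdot\frac{V-\rho V_0}{1-\rho}.$$
It answers "large" if there was an overflow or if $\hat n\ge t+\Delta/2$.

### 3.2 MOTIVATION

Elements of $A'\cap B'$ never die. A stage of strength $r$ spends $r$ units of the sender's budget and leaves about a fraction $e^{-r}$ of the other party's unshared elements. This makes the other party's later messages shorter. At the end, the counter must detect a change of $s\Delta/4$ against noise of variance $O(s\sigma)$, which determines $s$.

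### 3.3 COMPLEXITY

**Lemma 1.** *The protocol sends $O(Q)$ bits on every input.*

*Proof.* Stage $j$ sends a subset of $[m_j]$ of size at most $2w_j$, or an overflow symbol. This takes $O(w_jr_j)=O(s(\sigma+c_j)r_j/\gamma_j^3)$ bits.

The opening stage costs $O(sa\log(2b/a))$.

If $f>\ell$, then $\ell\ge\log(2b/a)$ and so $be^{-\ell}\le a$. In the $i$th pair we therefore have $c_j\lesssim ae^{-i}$. Also $\sigma\lesssim ae^{-i}$, since $i\le g$. The pairs cost $O(sa\sum_i i^6e^{-i})=O(sa)$ in total.

If Bob closes, then $c_j=be^{-f}\lesssim\sigma_B$ and $r_j\le g\lesssim\log(2a/\sigma)$. If Alice closes, then $c_j=ae^{-g}\lesssim\sigma_A$ and $r_j\le f-\ell\le1+\log(a/\sigma)$. Either way, the closing stage costs $O(s\max(\sigma_A,\sigma_B)\log(2a/\sigma))$. Substituting $s$ gives (1). □

### 3.4 SECURITY

**Lemma 2.** *The protocol is $(\epsilon_A,\epsilon_B,0)$-private.*

*Proof.* We treat Alice; the argument for Bob is the same. If $\epsilon_A<1$ she is silent, so assume $\epsilon_A\ge1$. Fix the public coins. We may ignore overflows, since stopping early is post-processing.

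A transcript $(T_j)_j$ determines which elements of $S$ are alive at each stage. Given $A'$ and $B'$, its probability factors as $\alpha(A')\beta(B')$. If Alice's live elements occupy the set of cells $W$ in one of her stages $j$, that stage contributes to $\alpha$ the factor
$$\mathbf 1\{W\subseteq T_j\}\,\phi_j^{|T_j|-|W|}(1-\phi_j)^{m_j-|T_j|}.$$
Adding $x$ to $A'$ multiplies this factor by $0$, $1$ or $1/\phi_j$. Hence $0\le\alpha(A'\cup\{x\})\le e^f\alpha(A')$.

A selected element is kept with probability $1/2$. So adding $x$ to $A$ multiplies the probability of the transcript by a number in $[1/2,(1+e^f)/2]\subseteq[e^{-\epsilon_A},e^{\epsilon_A}]$. □

### 3.5 UTILITY

**Lemma 3.** *Let $|A|\le a$, $|B|\le b$ and $n=|A\cap B|$. With constants independent of $K$,*
$$\mathbf E[(\hat n-n)^2;\ \text{no overflow}]\lesssim(n+\sigma)/s.$$
*If $n\le\sigma$, the probability of overflow is $O(1/K)$.*

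*Proof.* Put $\rho_j=|T_j|/m_j$ and $\kappa_j=(1+\gamma_j)\phi_j<1/2$. Unless stage $j$ overflows, $\rho_j\le\kappa_j$.

Let $Z_j$ count the elements of $A'\setminus B'$ alive after stage $j$. Put
$$R_j=Z_j-Z_0\prod\rho_i,\qquad z_j=sa\prod\kappa_i,$$
where both products run over Bob's stages $i\le j$. From an overflow onward, set $Z_j=R_j=0$.

Alice's stages leave $Z_j$ and $R_j$ unchanged or set them to zero. In a stage of Bob's, $T_j$ is independent of the values of $H_j$ outside $B'$. So, given the past and a non-overflowing $T_j$, we have $Z_j\sim\mathrm{Binomial}(Z_{j-1},\rho_j)$. For such a stage,
$$\mathbf EZ_j\le\kappa_j\mathbf EZ_{j-1},\qquad \mathbf ER_j^2\le\kappa_j^2\mathbf ER_{j-1}^2+\kappa_j\mathbf EZ_{j-1}.$$
By induction, $\mathbf EZ_j\le z_j$ and $\mathbf ER_j^2\le2z_j$. Moreover, $z_j\le e^2sa\prod\phi_i$. The same statements hold with the parties exchanged.

Let $R$ be the counter's final residual. Since $ae^{-g}\lesssim\sigma_A$ and $be^{-f}\lesssim\sigma_B$, we have $\mathbf ER^2\lesssim s\sigma$. Let $J=|A'\cap B'|\sim\mathrm{Binomial}(n,s/4)$. Without overflow, $\rho\le1/2$ and
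$$\hat n=\frac4s\left(J+\frac R{1-\rho}\right).$$
This proves the first claim.

Now let $n\le\sigma$. An overflow at stage $j$ requires one of two events.

- The dummy set has more than $(1+\gamma_j/2)w_j$ cells. By Chebyshev's inequality, this has probability at most $4/(\gamma_j^2w_j)\le4\gamma_j/K$.
- The stage is reached and the sender has more than $\gamma_jw_j/2$ live elements. That count, taken as zero if the stage is not reached, has mean at most $e^2s(\sigma+c_j)$. By Markov's inequality, the probability is at most $2e^2\gamma_j^2/K$.

Summing over $j$ proves the second claim. □

**Theorem 4.** *Let $C\sqrt\sigma\le\Delta\le\sigma$. Suppose that either*

1. *$\epsilon_B\ge1$, or*
2. *$\epsilon_A,\epsilon_B\le1$ and $\Delta\ge C\min(\sqrt a/\epsilon_B,\sqrt b/\epsilon_A)$.*

*Then an $(\epsilon_A,\epsilon_B,0)$-private protocol solves the overlap problem with $O(Q)$ bits.*

*Proof.* In case 1, use the protocol above. By Lemmas 1 and 2, only correctness remains. If $n\le t$, Lemma 3 bounds the failure probability by $O(1/K+\sigma/(s\Delta^2))=O(1/K)$. If $n=t+z\Delta$ with $z\ge1$, failure requires no overflow and $|\hat n-n|\ge z\Delta/2$. Since $n+\sigma\le3z\sigma$, this also has probability $O(1/K)$.

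In case 2, we round a private CountSketch. Suppose $\Delta\ge C\sqrt a/\epsilon_B$; otherwise exchange the parties. Let $m=\lceil Kab/\Delta^2\rceil$, and take public random functions $H:S\to[m]$ and $\xi:S\to\{\pm1\}$. Let $V_j$ and $W_j$ be the sums of $\xi$ over $A\cap H^{-1}(j)$ and $B\cap H^{-1}(j)$.

Bob adds independent Laplace noise of scale $1/\epsilon_B$ to each $W_j$, which is $\epsilon_B$-private. Each result has second moment at most $\omega^2=b/m+2/\epsilon_B^2$. He rounds it without bias to an adjacent multiple $\tilde W_j$ of $\omega$, and sends $\tilde W_j/\omega$ in signed unary. The expected length is at most $4m$, so truncating at $40m$ bits fails with probability at most $1/10$.

The sum $\sum_jV_jW_j$ has mean $n$ and variance at most $2ab/m$. Noise and rounding add at most $2a\omega^2$ to the variance. Thus $\sum_jV_j\tilde W_j$ is unbiased with variance $O(\Delta^2/K+\Delta^2/C^2)$, and Chebyshev's inequality gives correctness. Finally, $m=O(Q)$ because $\sigma_A\sigma_B\ge ab/e^2$. □

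## 4 THE LOWER BOUND

We first study protocols in which each party's input is a single bit. We then apply the result to every element of the universe.

### 4.1 ADDITIONAL NOTATION

Fix $0<p\le q\le1/4$ and $0<\eta\le p/4$, and put $\lambda=q/p$. Let $\bar\mu$ be the law of independent bits $X$ and $Y$ with means $p$ and $q$. Let $\mu$ have the same marginals, with $\mu(1,1)=pq+\eta$.

For a protocol with transcript $\Pi$, let $D_A$ be the relative entropy of the law of $(X,\Pi)$ under $\mu$ with respect to its law under $\bar\mu$. Define $D_B$ in the same way from $(Y,\Pi)$. Under $\mu$, put
$$h_A=\frac{I(X;\Pi\mid Y)}p,\qquad h_B=\frac{I(Y;\Pi\mid X)}q,\qquad h=h_A+\lambda h_B.$$
The information cost is $\mathcal I=I(X;\Pi\mid Y)+I(Y;\Pi\mid X)=ph$.

Let $P_{xy}$ be the law of $\Pi$ on input $(x,y)$. We may assume that these laws are positive on the whole protocol tree. To arrange this, flip each transmitted bit with a small probability, and let that probability tend to zero in Theorem 7. The increase in $\delta$ tends to zero, and $D_A$, $D_B$ and $\mathcal I$ are continuous.

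Define $u=P_{10}/P_{00}$ and $v=P_{01}/P_{00}$. The rectangle property (Appendix A) gives $P_{11}=uvP_{00}$. Write $\hat u=\min(u,1/p)$ and $\hat v=\min(v,1/q)$. In Section 4.2, $\mathbf E$ denotes expectation under $P_{00}$.

We use the function $\mathrm{kl}(r,m)=r\log(r/m)-r+m$. It is homogeneous and subadditive, and
$$(\sqrt r-\sqrt m)^2\le\mathrm{kl}(r,m)\le\min\left\{\frac{(r-m)^2}m,\ (r-m)\log\frac rm\right\}.$$

### 4.2 ONE COORDINATE

**Lemma 5.** *For every protocol,*
$$\mathbf E[(\sqrt u-1)^2\log(2+\hat u)]\le20h_A,\qquad \mathbf E[(\sqrt v-1)^2\log(2+\hat v)]\le20h_B.$$

*Proof.* Let $p'=\mu(X=1\mid Y=0)\le p$ and $m=1-p'+p'u$. Both $\mu(0,0)$ and $\mu(1,0)$ are at least $p/2$. Keeping only the term $Y=0$ gives
$$I(X;\Pi\mid Y)\ge\frac p2\,\mathbf E[\mathrm{kl}(1,m)+\mathrm{kl}(u,m)].$$
The integrand is at least $(1-\sqrt m)^2+(\sqrt u-\sqrt m)^2\ge(\sqrt u-1)^2/2$. This suffices when $\hat u<100$, since then $\log(2+\hat u)<5$.

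When $\hat u\ge100$, we have $u/m\ge u/(1+pu)\ge\hat u/2$. Hence
$$\mathrm{kl}(u,m)\ge u(\log(\hat u/2)-1)\ge\tfrac12(\sqrt u-1)^2\log(2+\hat u).$$
The second inequality follows in the same way from $\mu(0,0),\mu(0,1)\ge q/2$. □

The next lemma bounds the chance that the transcript strongly suggests $X=1$. The difficult input is $(1,1)$, which is too rare to affect the information cost directly.

**Lemma 6.** *For every protocol and every $4\le\tau\le1/p$,*
$$\mathbf E[u(1+v);\,u>\tau]\lesssim\frac{h_A}{\log\tau}+\tau h_B.$$

*Proof.* Stop the protocol as soon as the likelihood ratio $u$ of the current prefix exceeds $\tau$. Let $u_j,v_j$ be the ratios after $j$ bits of the stopped protocol, and let $u_*,v_*$ be their final values. Stopping does not increase $h_A$ or $h_B$, so Lemma 5 applies to $u_*,v_*$ with the same right-hand sides.

The quantity to be bounded equals $P_{10}(u>\tau)+P_{11}(u>\tau)$. The event $u>\tau$ implies $u_*>\tau$, and $1+v\le3+2(\sqrt v-1)^2$. So the quantity is at most
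$$\mathbf E[u_*(1+v_*);\,u_*>\tau]\le3\,\mathbf E[u_*;\,u_*>\tau]+2\,\mathbf E[u_*(\sqrt{v_*}-1)^2].$$
If $u_*>\tau$, then $u_*\le4(\sqrt{u_*}-1)^2$ and $\hat u_*\ge\tau$. By Lemma 5, the first term is $O(h_A/\log\tau)$.

For the second term, note that $u_j$ and $v_j$ are martingales under $P_{00}$. By convexity, $\Phi_j=(\sqrt{v_j}-1)^2$ is a submartingale, and $\Phi_0=0$.

A bit from Alice changes only $u_j$, so the conditional expected increment of $u_j\Phi_j$ is zero. A bit from Bob changes only $\Phi_j$, and is sent while $u_j\le\tau$. The conditional expected increment of $u_j\Phi_j$ is then at most $\tau$ times that of $\Phi_j$. Summing gives $\mathbf E[u_*\Phi_*]\le\tau\mathbf E\Phi_*\lesssim\tau h_B$. □

**Theorem 7.** *Let $F=\min(2e^{\epsilon_A},1/p)$, $G=\min(2e^{\epsilon_B},1/q)$, $L=\max(G,F/\lambda)$ and*
$$\Lambda=\min\left\{\frac L{\log(2\lambda)},\ \frac{FG}{\lambda\log(2L)}\right\}.$$
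*Every $(\epsilon_A,\epsilon_B,\delta)$-private protocol on one-bit inputs satisfies*
$$D_A+D_B\lesssim\frac{\eta^2}{p^2}\,\Lambda\,\mathcal I+\delta\eta\log\Big(1+\frac\eta{pq}\Big).$$

*Proof.* Put $q_1=q+\eta/p$ and $q_0=q-\eta/(1-p)$, so that $q_x=\mu(Y=1\mid X=x)$. Then
$$D_A=\sum_{x,\pi}\mu(X=x)\,\mathrm{kl}\big((1-q_x)P_{x0}(\pi)+q_xP_{x1}(\pi),\ (1-q)P_{x0}(\pi)+qP_{x1}(\pi)\big).\tag{3}$$
We split this sum according to the event $\Gamma=\{u\le2e^{\epsilon_A},\ v\le2e^{\epsilon_B}\}$.

*Step 1: outside $\Gamma$.* Let $E=\{u>2e^{\epsilon_A}\}$, which is empty if $\epsilon_A=\infty$. Since $P_{1y}=uP_{0y}$, privacy gives $P_{1y}(E)\le P_{1y}(E)/2+\delta$. Thus $P_{0y}(E)\le P_{1y}(E)\le2\delta$. Treating $v$ in the same way, we get $P_{xy}(\Gamma^c)\le4\delta$ for all $x,y$.

By subadditivity and homogeneity of $\mathrm{kl}$, the part of (3) outside $\Gamma$ is at most
$$4\delta\sum_{x,y}\mathrm{kl}(\mu(x,y),\bar\mu(x,y)).$$
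The cell $(1,1)$ contributes at most $\eta\log(1+\eta/(pq))$ to this sum. The other cells together contribute at most $4\eta^2/p$, and $\eta/p\le\min(1,\eta/(pq))\lesssim\log(1+\eta/(pq))$. The same bound holds for $D_B$. This accounts for the $\delta$ term.

*Step 2: inside $\Gamma$.* By $\mathrm{kl}(r,m)\le(r-m)^2/m$, the remaining part of (3) is at most
$$\eta^2\,\mathbf E\left[\Big(\frac up+\frac1{1-p}\Big)\frac{(v-1)^2}{1-q+qv};\ \Gamma\right].\tag{4}$$
We have $(\sqrt v+1)^2/(1-q+qv)\le3(1+\hat v)$. So (4) is at most $3\eta^2U_A/p$, and the corresponding part of $D_B$ is at most $3\eta^2U_B/q$, where
$$U_A=\mathbf E[(1+u)(1+\hat v)(\sqrt v-1)^2;\Gamma],\qquad U_B=\mathbf E[(1+v)(1+\hat u)(\sqrt u-1)^2;\Gamma].$$
It remains to show that $U_A+U_B/\lambda\lesssim\Lambda h$. On $\Gamma$ we have $\hat u\le F$ and $\hat v\le G$.

*Step 3: the first term of $\Lambda$.* Fix $4\le\tau\le1/p$. On $\{u>\tau\}$, the two integrands are at most $4Gu(1+v)$ and $2Fu(1+v)$. On $\{u\le\tau\}$, they are at most
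$$4\tau G(\sqrt v-1)^2\qquad\text{and}\qquad 6\tau(\sqrt u-1)^2+4\tau^2(\sqrt v-1)^2.$$
The last bound uses $1+v\le3+2(\sqrt v-1)^2$ and $(\sqrt u-1)^2\le\tau$. Lemmas 5 and 6 now give
$$U_A\lesssim G\Big(\frac{h_A}{\log\tau}+\tau h_B\Big),\qquad U_B\lesssim F\Big(\frac{h_A}{\log\tau}+\tau h_B\Big)+\tau h_A+\tau^2h_B.\tag{5}$$
Take $\tau=4\sqrt\lambda$, which is at most $\lambda/q=1/p$. Since $h_A\le h$, $h_B\le h/\lambda$ and $\log(2\lambda)\lesssim\sqrt\lambda$, we obtain
$$U_A+U_B/\lambda\lesssim\frac{(G+F/\lambda+1)h}{\log(2\lambda)}\lesssim\frac{Lh}{\log(2\lambda)}.$$

*Step 4: the second term of $\Lambda$.* Taking $\tau=4$ in (5) gives $U_A\lesssim Gh$ and $U_B\lesssim Fh$. We also use that $\log(2L)\le L$ and that $(1+z)/\log(2+z)$ increases on $[0,\infty)$.

First consider $U_A$. If $G\le F/\lambda$, then $L=F/\lambda$, so $U_A\lesssim Gh\le FGh/(\lambda\log(2L))$. Otherwise $L=G$ and $F<\lambda G\le1/p$. Then $F=2e^{\epsilon_A}$, so $u\le F$ on $\Gamma$. By Lemma 5,
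$$U_A\lesssim\frac{FG}{\log(2G)}h_B\le\frac{FGh}{\lambda\log(2L)}.$$

Now consider $U_B$. If $F/\lambda\le G$, then $L=G$, so $U_B\lesssim Fh\le FGh/\log(2L)$. Otherwise $L\le F$ and $G<F/\lambda\le1/q$. Then $G=2e^{\epsilon_B}$, so $v\le G$ on $\Gamma$. By Lemma 5,
$$U_B\lesssim\frac{GF}{\log(2F)}h_A\le\frac{FGh}{\log(2L)}.\qquad\square$$

### 4.3 FROM BITS TO SETS

**Theorem 8.** *Assume (2). Every $(\epsilon_A,\epsilon_B,\delta)$-private protocol for the overlap problem sends $\Omega(Q)$ bits, whichever party answers and however many rounds it uses.*

*Proof.* Set
$$N=\left\lceil\frac{10ab}{t+1}\right\rceil,\qquad p=\frac a{4N},\qquad q=\frac b{4N},\qquad \eta=\frac{3\Delta}N.$$
These satisfy the assumptions of Section 4.1, with $\lambda=b/a$. The number $t'=Npq$ lies between $(t+1)/320$ and $(t+1)/160$. Hence $z=\lfloor t'+10\sqrt{t'}\rfloor\le t$.

Give both parties the same $t-z$ fixed elements. On $N$ further elements, draw their membership bits from $\mu^N$ or from $\bar\mu^N$. Let $Z$ be the number of common elements among these $N$. By Chebyshev's inequality, each of the following fails with probability at most $0.01$:

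- $|A|\le a$, under either law;
- $|B|\le b$, under either law;
- $Z\le z$, under $\bar\mu^N$;
- $Z\ge t'+2\Delta$, under $\mu^N$.

The third event gives $|A\cap B|\le t$. The fourth gives $|A\cap B|\ge t+\Delta$, since $z\le t'+\Delta$. So the probability of the answer "large" differs by more than $1/4$ between the two laws. By Pinsker's inequality, the whole protocol has $\max(D_A,D_B)\ge1/8$.

Suppose the protocol sends $k$ bits. Lemma 13 (Appendix B) and Theorem 7 give
$$1\lesssim\frac{\Delta^2}{a^2}\Lambda k+\delta\Delta\log\Big(1+\frac\Delta{t+1}\Big).$$
If $c$ in (2) is small enough, it follows that $k\gtrsim a^2/(\Delta^2\Lambda)$.

We have $1/p\le80b/(t+1)$ and $1/q\le80a/(t+1)$. Therefore $F/\lambda\le82a/\sigma_B$ and $G\le82a/\sigma_A$. In particular, $L\le82a/\sigma$. Since $x/\log(2x)$ increases for $x\ge2$,
$$\frac L{\log(2\lambda)}\lesssim\frac{a^2}{\sigma a\log(2b/a)},\qquad \frac{FG}{\lambda\log(2L)}=\min\Big(G,\frac F\lambda\Big)\frac L{\log(2L)}\lesssim\frac{a^2}{\sigma_A\sigma_B\log(2a/\sigma)}.$$
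Thus $\Lambda\lesssim a^2/(\Delta^2Q)$, and $k\gtrsim Q$. □

## 5 DISCUSSION

We first return to the question of Purcell et al. Because $\sigma_A\sigma_B\ge ab\,e^{-\epsilon_A-\epsilon_B}$, Theorem 8 has the following consequence.

**Corollary 9.** *Assume (2) and $\epsilon_A,\epsilon_B\le2$. Every private protocol for the overlap problem sends $\Omega(ab/\Delta^2)$ bits, even when $t=0$.*

Split, Count, and Share has variance at most $2a(b+n_{\epsilon,\delta}(r))/r$, where $n_{\epsilon,\delta}(r)$ is its number of dummy elements. When that number is at most $b$, it solves the overlap problem with $O(ab/\Delta^2)$ counters of $O(\log b)$ bits each. Under the hypotheses of Corollary 9, only the factor $\log b$ can be saved.

Larger budgets allow more. The next statement follows by substituting into Theorems 4 and 8.

**Corollary 10.** *Assume (2), $t=0$, $\epsilon_B\ge1$, $C\sqrt\sigma\le\Delta\le\sigma$ and $e^{\epsilon_A}\le(b/a)/\log(2b/a)$. The optimal communication is*
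$$\Theta\!\left(\frac{ab}{\Delta^2}\,\epsilon_B\,e^{-\epsilon_A-\epsilon_B}\right).$$

A single message cannot use both budgets, and this can cost a polynomial factor.

**Corollary 11.** *Let $n$ be large, $a=n^2$, $b=n^3$, $t=0$, $\Delta=n$, $\epsilon_A=\epsilon_B=\log n$, $\delta=0$ and $|S|\ge11ab$. The optimal communication is $\Theta(n\log n)$, and two messages attain it. A single message in either direction needs $\Omega(n^2\log n)$ bits.*

*Proof.* Here $Q=2n\log(2n)$. The schedule has $\ell=f$ and $d=0$, so it has two stages. In a one-message protocol the silent party has budget zero. With budgets $(0,\log n)$ or $(\log n,0)$, formula (1) gives $Q\ge n^2\log(2n)$. □

The hypothesis on $\delta$ is nearly optimal at $t=0$. Let Alice reveal each of her elements with probability $\delta=K/\Delta$, and let Bob threshold a Laplace-perturbed count of the revealed elements that he holds. After truncation, this is a $(0,1,\delta)$-private solution with $O((a/\Delta)\log|S|)$ bits. That is far below $ab/\Delta^2$ when $b/\Delta\gg\log|S|$. So the bound on $\delta$ in (2) cannot be relaxed by more than a factor $O(\log\Delta)$.

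Under (2) and with $\delta=0$, the lower limits on $\Delta$ in Theorem 4 are also necessary up to constants. Under both $P_{00}$ and $P_{10}$, the ratio $v$ has mean one and lies in $[e^{-\epsilon_B},e^{\epsilon_B}]$. Its variance is therefore at most $\theta(\epsilon_B)$, where $\theta(\epsilon)=(e^\epsilon-1)(1-e^{-\epsilon})$. Using this in (4), and summing over coordinates as in Theorem 8, gives
$$1\lesssim\Delta^2\big(\theta(\epsilon_B)/a+\theta(\epsilon_A)/b\big).$$
Both limits follow, because $\Delta^2\ge t$, $\theta(\epsilon)\le e^\epsilon$, and $\theta(\epsilon)\lesssim\epsilon^2$ for $\epsilon\le1$.

## 6 FUTURE WORK

The lower bound holds when $\epsilon_B<1<\epsilon_A$, and also for gaps $\Delta>\sigma$ that satisfy (2), but we have not matched it in either case. We have not treated overlaps above $a/2$, where nearly equal sets may be cheaper to compare. Finally, the sieve can use up to $2\min(\epsilon_A,\epsilon_B)+2$ messages, and we have not determined the best communication for each fixed number of messages.

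## A DIFFERENTIAL PRIVACY

A protocol may use public and private coins. The public coins and the bits sent so far determine who speaks next. The transcript $\Pi$ includes the public coins, which are not charged as communication. For ease of notation we take them to have finitely many values. The cost is the maximum number of bits sent.

Every protocol has the *rectangle property*: on inputs $(x,y)$, the probability of a transcript $\pi$ has the form $\alpha_\pi(x)\beta_\pi(y)$. In particular, a party's answer can be generated from its own input and the transcript.

A protocol is *$(\epsilon_A,\epsilon_B,\delta)$-private* if
$$\mathbf P\{\Pi(A,B)\in E\}\le e^{\epsilon_A}\,\mathbf P\{\Pi(\tilde A,B)\in E\}+\delta$$
for every event $E$, every $B$, and all $A,\tilde A$ that differ by adding or removing one element, and if the same holds for Bob with $\epsilon_B$. An infinite budget imposes no constraint. Privacy is required on all sets, and correctness only within the size bounds.

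Purcell et al. treat the cardinalities as public. Theorem 8 also covers protocols for sets of exactly $a$ and $b$ elements that are private under replacing one element, provided that $S$ has $a+b$ further elements. Each party truncates its set in a fixed order and pads it to the exact size from its own reserved pool. Adding an element then causes at most one replacement, and intersections of sets within the size bounds are unchanged.

## B INFORMATION INEQUALITIES

Apart from the assertion about privacy, the following lemmas are known; see Hadar et al. [2019] and Liu [2021]. For any input law, define $D_A$ and $D_B$ as in Section 4.1, comparing that law with the product of its marginals.

**Lemma 12.** $\max(D_A,D_B)\le I(X;Y)-I(X;Y\mid\Pi)\le D_A+D_B$.

*Proof.* Let $P$ and $\bar P$ be the laws of $(X,Y,\Pi)$ under the given input law and under the product law. We have
$$I(X;Y\mid\Pi)=\mathbf E_P\log\frac{P(X,Y,\Pi)P(\Pi)}{P(X,\Pi)P(Y,\Pi)}.$$
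By the rectangle property, the same fraction formed from $\bar P$ equals one. Dividing by it gives
$$I(X;Y\mid\Pi)=I(X;Y)+D_\Pi-D_A-D_B,$$
where $D_\Pi$ is the relative entropy between the two laws of $\Pi$. Now use $0\le D_\Pi\le\min(D_A,D_B)$. □

**Lemma 13.** *Consider a private $k$-bit protocol with inputs $(X,Y)\sim\mu^N$. There are $N$ protocols on one-bit inputs, each with the same privacy parameters, such that under $\mu$*
$$\max(D_A,D_B)\le\sum_{i=1}^N\big(D_A^{(i)}+D_B^{(i)}\big),\qquad \sum_{i=1}^N\mathcal I^{(i)}\le2k.$$

*Proof.* Protocol $i$ places its inputs in coordinate $i$ and samples $W_i=(X_{<i},Y_{>i})$ publicly. Using $\mu$, Alice privately samples $X_{>i}$ given $Y_{>i}$, and Bob privately samples $Y_{<i}$ given $X_{<i}$. They then run the original protocol.

The transcript $(W_i,\Pi)$ is private for every fixing of the other coordinates. Those coordinates are independent of the inputs, so it remains private after averaging.

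By the chain rule,
$$I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid\Pi,W_i).$$
Also $I(X;Y)=\sum_iI(X_i;Y_i)$. The first claim follows by applying Lemma 12 to the original protocol and to each new one.

For the second claim, independence of the coordinates gives
$$I(X_i;W_i,\Pi\mid Y_i)\le I(X_i;\Pi\mid X_{<i},Y),\qquad I(Y_i;W_i,\Pi\mid X_i)\le I(Y_i;\Pi\mid Y_{>i},X).$$
Summing over $i$ yields $\sum_i\mathcal I^{(i)}\le I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\le2k$. □
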